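# Power Prediction for Multivariate Tests in Large Scale Multiple Testing: A Sharp Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A pilot study of $n$ hypotheses is often used to predict the power of a follow-up study with $a$ times as many replicates. For the two-sided test of a single z-score, Sarkar (2010) found the minimax mean squared error to be $n^{-1/a}$, up to logarithms. We study the same question for an arbitrary test based on $d$ z-scores per hypothesis. The noise is standard Gaussian, the effect vectors are drawn from an arbitrary distribution, and the risk is taken in the worst case over tests.

If $d/\log n\to\infty$, prediction has a sharp horizon at
$$a=1+\frac2\pi\sqrt{\frac{2\log n}{d}}.$$
Below the horizon we find the exact exponent of the minimax risk. Above it there are admissible level-$\alpha$ tests for which the pilot cannot distinguish future power near $\alpha$ from future power near one. For all $d$ and $a>1$, the number of hypotheses needed for a small root mean squared error $\delta$ is $\exp\{\Theta(d(a-1)^2/a+a\log(1/\delta))\}$. For fixed $a>1$, the exponent $1/a$ survives if and only if $d=o(\log n)$.

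# Chapter 1. Introduction

In much of large scale inference, the evidence on one hypothesis is a vector of z-scores. Examples include:

- tests of gene sets, with one z-score for each gene in a pathway;
- association tests that combine many variants or many phenotypes;
- imaging procedures in which the decision at a voxel uses a window of neighboring voxels.

The coordinates are combined in many ways: by sums of squares, by maxima over templates, by cluster sizes, or by rules learned from earlier data. A method for planning the next experiment should work with whichever test the scientist intends to use. This leads to our question: *how far beyond the current sample size can the power of an arbitrary test be predicted?*

We work in the multivariate normal means model
$$X_j=\mu_j+Z_j,\qquad \mu_j\overset{iid}{\sim}G,\qquad Z_j\overset{iid}{\sim}N(0,I_d),\qquad 1\le j\le n, \tag{1.0.1}$$
where the effects are independent of the noise and $G$ is any distribution on $\mathbb R^d$. The $j$th null hypothesis is $\mu_j=0$.

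## 1.1 Motivation

A pilot says little about any one effect. Prediction is possible because many hypotheses together carry information about $G$, so that hypotheses can stand in for replicates. Sarkar (2010) found the rate of this exchange for the two-sided z-test. His rate $n^{-1/a}$ means that every fixed enlargement of the sample can eventually be predicted.

His construction uses the Fourier transform of one power function on the line. It does not tell us whether the conclusion is a general fact about multiple testing. We show that it holds for all tests as long as $d=o(\log n)$. When $d$ is much larger than $\log n$, even a one percent enlargement is asymptotically unpredictable for some tests.

## 1.2 The main problem

After the sample is enlarged $a>1$ times, the statistic for a hypothesis is $Y\sim N(\sqrt a\,\mu,I_d)$. A test is a known measurable function $\psi:\mathbb R^d\to[0,1]$. Its future *positive rate* is
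$$PR(G)=E\,\psi(Y),\qquad \mu\sim G.$$
We study two quantities.

- *The minimax risk* is
$$\mathcal R(n,d,a)=\sup_\psi\ \inf_{\widehat{PR}}\ \sup_G\ E\big(\widehat{PR}-PR(G)\big)^2 ,$$
where $\widehat{PR}$ is a function of $X_1,\dots,X_n$ that may depend on $\psi$. The constant guess $1/2$ gives $\mathcal R\le1/4$.
- *The required number of hypotheses* is $n^*(d,a,\delta)=\min\{n:\mathcal R(n,d,a)\le\delta^2\}$.

## 1.3 Summary of results

1. Suppose that $n\to\infty$, $d/\log n\to\infty$ and $(a-1)\sqrt{d/(2\log n)}\to\theta$. Then
$$\mathcal R=n^{-\rho(\theta)+o(1)}\ \text{ if }\theta<2/\pi,\qquad\qquad \mathcal R\to\tfrac14\ \text{ if }\theta>2/\pi$$
(Theorem 4.3.1). The exponent decreases from $\rho(0)=1$ to $\rho(2/\pi)=0$ along the curve
$$\theta=\tfrac2\pi(1-p\operatorname{arccot}p),\qquad \rho=\tfrac2\pi\arctan p-p\theta,\qquad 0<p<\infty. \tag{1.3.1}$$

2. For $2/\pi<\theta<\infty$, the failure occurs for admissible tests of any prescribed level, and for any proportion of non-null hypotheses (Theorem 5.1.1).

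3. For fixed $a>1$, we have $\mathcal R=n^{-1/a+o(1)}$ if and only if $d=o(\log n)$ (Theorem 4.4.1).

4. For all $d\ge1$, $a>1$ and $\delta\le1/2000$, with universal constants,
$$\log n^*(d,a,\delta)\asymp \frac{d(a-1)^2}{a}+a\log\frac1\delta$$
(Theorem 4.4.2).

All upper bounds are attained by explicit kernel estimators whose kernels do not depend on the test.

Chapter 2 reviews related work, and Chapter 3 sets up the method. Chapter 4 contains the main results and Chapter 5 their applications. Chapter 6 lists open problems. The longer proofs are in the appendix.

# Chapter 2. Review

## 2.1 Power prediction and deconvolution

Efron (2007) projected a histogram of z-scores to a larger sample size. Sarkar (2010), using the Fourier method of Jin (2008), obtained the mean squared error $O(n^{-1/a}/\log^2n)$ for the two-sided z-test, and a lower bound within logarithmic factors. O'Connor (2021) used Fourier regression to forecast discoveries in genetic association studies. Brennan et al. (2020) gave conservative estimates, from a pilot, of the number of effects above a given size. Faridani (2026) estimates counterfactual average power at a polynomial rate, with no assumption on the effects and with a correction for publication bias. These methods treat one statistic per hypothesis.

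Recovering $G$ itself is logarithmically slow (Carroll and Hall, 1988; Fan, 1991), but power depends only on a Gaussian smoothing of $G$. Kim and Sen (2026) obtain optimal polynomial exponents for such smoothed distributions on the line. For multivariate mixtures, the bounds of Saha and Guntuboyina (2020) contain factors of order $(\log n)^d$ and are suited to small $d$. We know of no earlier minimax theory of power prediction with growing $d$.

## 2.2 Extrapolation

Prediction of unseen species also has a horizon, of order $\log n$ (Good and Toulmin, 1956; Orlitsky et al., 2016). The relative scale $d^{-1/2}$ appears in sample amplification for a Gaussian mean (Axelrod et al., 2020).

Our estimator in high dimension adds noise to the data and extrapolates backwards, which is the idea of SIMEX (Cook and Stefanski, 1994). Its weights come from Wiener's (1949) prediction formula.

## 2.3 Coding

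The lower bounds need two priors that are distinguishable at one noise level and indistinguishable at a higher one. This is the situation of Wyner's (1975) wiretap channel. We use random spherical codes (Shannon, 1959), the second moment argument of channel resolvability (Han and Verdú, 1993; Hayashi, 2006), and the smoothing of linear codes (see Pathegama and Barg, 2023).

To reach the constant $2/\pi$ we add one ingredient. Each codeword is replaced by a signed mixture of Gaussians, built from the same filter as the estimator.

# Chapter 3. Methodology

## 3.1 Gaussian model and future sample

Let $\phi_v$ be the density of $N(0,vI_d)$. Write $\|\cdot\|$ for the total mass of the variation of a measure, which is the $L^1$ norm for functions. Put
$$s=1/a,\qquad L=\log n,\qquad h(x)=\psi(\sqrt a\,x).$$
Then $PR(G)=\int h\,(\phi_s*G)$, while each $X_j$ has density $\phi_1*G$.

The risk $\mathcal R$ is nonincreasing in $n$. It is nondecreasing in $d$, since a test may ignore a coordinate. It is also nondecreasing in $a$: for $s'<s$, the test $h*\phi_{s-s'}$ at noise level $s'$ has the same positive rate as $h$ at level $s$.

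## 3.2 Kernel estimators

For a symmetric finite signed measure $K$ on $\mathbb R^d$, let
$$\widehat{PR}(K)=\frac1n\sum_{j=1}^n(K*h)(X_j).$$
Its mean is $\int h\,(K*\phi_1*G)$, and $|K*h|\le\|K\|$. Hence, for every test and every $G$,
$$MSE\big(\widehat{PR}(K)\big)\le\|K*\phi_1-\phi_s\|^2+\frac{\|K\|^2}{n}. \tag{3.2.1}$$

## 3.3 A Fourier approach in the logarithm of the sample size

Put $\varepsilon=\sqrt{2L/d}$, and let $\gamma$ be the density of $V=\varepsilon^{-1}\log(\chi_d^2/d)$. If $w\sim N(0,e^{\varepsilon t}I_d)$, then $T(w)=\varepsilon^{-1}\log(|w|^2/d)$ is distributed as $t+V$. So, for a finite signed measure $m$ on $\mathbb R$,
$$T\text{ carries the density }\int\phi_{e^{\varepsilon t}}\,m(dt)\text{ to the density }m*\gamma. \tag{3.3.1}$$
The densities on the left are radial. Therefore $T$ preserves integrals of the forms $\int|f|$ and $\int f^2/\bar f$ over spherical shells.

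We use the transform $\tilde m(\zeta)=\int e^{-L\zeta t}m(dt)$. If $g$ is integrable and $u(y)=\tilde g(iy)$, then the Cauchy–Schwarz inequality with weight $1+L^2t^2$ and Plancherel's theorem give
$$\|g\|\le\|u\|_2+\|u'\|_2. \tag{3.3.2}$$

When $d$ is much larger than $L$, the modulus $|\tilde\gamma(iy)|$ is close to $n^{-y^2/2}$. Frequencies are lost once this falls below the sampling error $n^{-1/2}$. We therefore construct a filter on $[0,\infty)$ whose transform has modulus $n^{-\min(y^2,1)/2}$.

For $t>0$ and $\operatorname{Re}\zeta\ge0$, define
$$\nu(t)=\frac1\pi\int_0^1(1-y^2)\cos(ty)\,dy=\frac{2(\sin t-t\cos t)}{\pi t^3},$$
$$A(\zeta)=\int_0^\infty e^{-\zeta t}\nu(t)\,dt,\qquad \Lambda(\zeta)=A(\zeta)-\frac12.$$
Cosine inversion gives $\operatorname{Re}A(iy)=\frac12(1-y^2)_+$, so
$$\operatorname{Re}\Lambda(iy)=-\tfrac12\min(y^2,1). \tag{3.3.3}$$
By Poisson's formula, $y\mapsto\operatorname{Re}A(p+iy)$ is, for $p>0$, a convolution of two nonnegative even functions that are nonincreasing in $|y|$. Hence
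$$0\le\operatorname{Re}A(p+iy)\le A(p)\qquad(p\ge0). \tag{3.3.4}$$
Evaluating the Poisson integral on the positive axis gives
$$\Lambda(\zeta)=\frac{\zeta^2}2-\frac{\zeta+(1+\zeta^2)\arctan\zeta}{\pi}=-\frac{2\zeta}\pi+\frac{\zeta^2}2+O(\zeta^3)\quad(\zeta\to0). \tag{3.3.5}$$
In particular, $\Lambda$ extends analytically to the unit disc.

On $[0,\infty)$ the derivative
$$\Lambda'(p)=-\frac2\pi(1-p\operatorname{arccot}p)=-\frac2\pi\int_0^1\frac{y^2}{y^2+p^2}\,dy$$
increases strictly from $-2/\pi$ to $0$, and $\Lambda$ decreases from $0$ to $-1/2$. Define
$$\rho(\theta)=2\sup_{p\ge0}\{-\Lambda(p)-p\theta\},\qquad\theta\ge0. \tag{3.3.6}$$
This function is continuous. It satisfies $\rho(0)=1$, $0<\rho<1$ on $(0,2/\pi)$, and $\rho=0$ from $2/\pi$ on. Solving $\Lambda'(p)=-\theta$ gives (1.3.1).

Finally, put $\nu_L(t)=L^2\nu(Lt)1_{\{t>0\}}$. For real $\beta$ define the filter
$$F_\beta=n^{-\beta/2}\sum_{k\ge0}\frac{\beta^k}{k!}\,\nu_L^{*k}.$$
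It is a finite signed measure on $[0,\infty)$ with $\tilde F_\beta=e^{\beta L\Lambda}$. In particular, $F_1*F_{-1}$ is the point mass $\delta_0$. The horizon constant $2/\pi=-\Lambda'(0)$ is the delay of $F_1$ at frequency zero.

# Chapter 4. Main Results

We first construct estimators for small and for large $d$. We then prove the lower bound in high dimension, and finally treat all parameter values together.

## 4.1 Estimating the positive rate in low dimension

Let $\Gamma_0$ have the gamma distribution with shape $d/2+1$ and rate $s$. Define $K_1$ by its Fourier transform
$$\widehat K_1(\xi)=e^{(1-s)|\xi|^2/2}\,\Pr\big(|\xi|^2+2\Gamma_0\le L\big).$$
This is a deconvolution kernel of the type used by Sarkar (2010), with a cutoff whose smoothness grows with $d$.

**Theorem 4.1.1.** *If $\eta=a(d+1)/\log n<1$, then for every test and every $G$,*
$$MSE\big(\widehat{PR}(K_1)\big)\le\frac{(e/\eta)^{d+1}}{2(1-\eta)}\,n^{-1/a}.$$
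*In particular, $\mathcal R\le n^{-(1-o(1))/a}$ whenever $ad=o(\log n)$.*

The proof is in §A.1.

## 4.2 Estimating the positive rate in high dimension

In this section and the next, limits are taken along sequences with
$$n\to\infty,\qquad \frac d{\log n}\to\infty,\qquad (a-1)\sqrt{\frac{d}{2\log n}}\to\theta. \tag{4.2.1}$$
Thus $\varepsilon\to0$ and $\varepsilon d/L\to\infty$. The next two lemmas are proved in §A.2.

**Lemma 4.2.1.** *There is a universal $C$ such that, for $n\ge3$, $1\le\beta\le2$ and $p\ge0$,*
$$\int e^{-Lpt}|F_\beta|(dt)\le CL\,e^{\beta L\Lambda(p)},\qquad \|F_{-1}\|\le CL\,n^{1/2}.$$

**Lemma 4.2.2.** *Assume (4.2.1), and let $\ell=\log\tilde\gamma$.*

*(a) Uniformly on bounded subsets of $\mathbb C$, we have $\ell(\zeta)=\frac12L\zeta^2(1+o(1))+o(1)$ and $|\ell'(\zeta)|\le1+2L|\zeta|$.*

*(b) For fixed $u>0$, we have $\Pr(|V|>u)\le n^{-u^2/2+o(1)}$.*

*(c) $\|F_{-1}*\gamma\|\le n^{o(1)}$.*

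Put $t_0=\varepsilon^{-1}\log a$. The measure $(F_11_{[t_0,\infty)})*F_{-1}$ is carried by $[t_0,\infty)$. Let $W$ be its translate by $-t_0$, and define
$$K_2=\int_{[0,\infty)}N\big(0,(e^{\varepsilon t}-1)I_d\big)\,W(dt).$$
In words, we add noise to the pilot until its variance is $e^{\varepsilon t}$, record the positive rate of $h$, and average over $t$ with the signed weights $W$.

**Theorem 4.2.1.** *Under (4.2.1) with $0\le\theta<2/\pi$, uniformly over tests and over $G$,*
$$MSE\big(\widehat{PR}(K_2)\big)\le n^{-\rho(\theta)+o(1)}.$$

**Proof.** Let $F^\circ=F_11_{[0,t_0)}$. Since $F_1*F_{-1}=\delta_0$, the measure $\delta_{-t_0}-W$ is a translate of $F^\circ*F_{-1}$. Also $s=e^{-\varepsilon t_0}$. By (3.3.1),
$$\|K_2*\phi_1-\phi_s\|=\|F^\circ*F_{-1}*\gamma\|\le\|F^\circ\|\,\|F_{-1}*\gamma\|,$$
and
$$\|K_2\|\le\|W\|\le1+\|F^\circ\|\,\|F_{-1}\|.$$
Lemma 4.2.1 gives $\|F^\circ\|\le CL\,e^{L(\Lambda(p)+pt_0)}$ for every $p\ge0$. Hence $\|F^\circ\|\le CL\,n^{-\rho(t_0)/2}$. Since $t_0\to\theta$ and $\rho\le1$, the result follows from (3.2.1) and the two lemmas. □

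## 4.3 Lower bound for the minimax rate

The following is our main theorem.

**Theorem 4.3.1.** *Assume (4.2.1).*

*(i) If $0\le\theta<2/\pi$, then $\mathcal R(n,d,a)=n^{-\rho(\theta)+o(1)}$.*

*(ii) If $2/\pi<\theta\le\infty$, then $\mathcal R(n,d,a)\to1/4$.*

We use a two-point argument. A *pair* $(B,\Delta)$ consists of a probability measure $B$ and a signed measure $\Delta$ with $|\Delta|\le B$. Put
$$Q=\int\frac{(\phi_1*\Delta)^2}{\phi_1*B},\qquad S=\|\phi_s*\Delta\|,\qquad \kappa=\Delta(\mathbb R^d).$$
Here $Q$ measures how visible $\Delta$ is in the pilot, and $S$ how visible it is in the follow-up. We have $\kappa^2\le Q$ and $S\le1$. All three quantities are multiplicative under products of pairs. The next two lemmas are proved in §A.3.

**Lemma 4.3.1.** *Suppose $nQ\le1/100$, and let $G_\pm=(B\pm\Delta)/(1\pm\kappa)$. The laws of the pilot under $G_+$ and $G_-$ are within total variation distance $2\sqrt{nQ}$. For every test,*
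$$PR(G_+)-PR(G_-)\ge\int(2h-1)(\phi_s*\Delta)-3|\kappa|.$$
*Consequently $\mathcal R\ge\frac14(1-2\sqrt{nQ})(S-3|\kappa|)_+^2$.*

**Lemma 4.3.2.** *For every $M\ge1$ and $a>1$ there is a pair on $\mathbb R$ with $\kappa=0$, $Q\le1/(100M)$ and $S\ge M^{-1/(2a)}/20$. Hence $\mathcal R(n,d,a)\ge n^{-1/a}/2000$ for all $n,d,a$.*

The key step is to find a signed measure that is close to a probability measure, but whose convolution with $\gamma$ has an unusually small left tail. This is done in §A.4.

**Lemma 4.3.3.** *Assume (4.2.1). Fix $\beta\in(1,2)$ and put $t_\beta=2\beta/\pi$. There are constants $H>5$ and $\tau\in(0,1/4)$, and signed measures $m=m_n$ on $[3-H,H-3]$ with $\|m\|=1$, such that:*

*(a) for large $n$, $|m*\gamma|\le n^{-1/2-\tau}$ on $(-\infty,0]$;*

*(b) $m(I)\to1$ for every fixed open interval $I$ containing $t_\beta$;*

*(c) for every fixed $t\in(0,t_\beta)$ with $\beta\rho(t/\beta)<1$,*
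$$\int_0^t|m*\gamma|\ge n^{-\beta\rho(t/\beta)/2-o(1)}.$$

We now construct the pair. Fix $\beta$ as in the lemma and $\eta\in(0,1/2)$. Put
$$v_t=e^{\varepsilon(t+H)},\qquad r_t=\sqrt{d\,v_t}.$$
For bounded $t$ we have $r_t^2=d\{1+\varepsilon(t+H)+o(\varepsilon)\}$. Let $U$ be the uniform distribution on $[-H,H]$, and let $\bar m=(1-2/L)|m|+U/L$. Define
$$k=\Big(1-\frac2L\Big)\int N(0,(v_t-1)I_d)\,m(dt),\qquad \bar k=\int N(0,(v_t-1)I_d)\,\bar m(dt).$$
Then $|k|\le\bar k$, and $\bar k$ has mass $1-1/L$.

Choose a constant $P$ with $2H+3+3\sqrt P\le\eta P$. This forces $P>36$. Put
$$N=\Big\lceil(1+P)^{d/2}e^{-(H-2\eta)\varepsilon d/2}\Big\rceil.$$
Draw independent uniform unit vectors $u_1,\dots,u_N$ and independent uniform signs $\sigma_1,\dots,\sigma_N$. With centers $z_i=\sqrt{Pd}\,u_i$, set
$$\Delta=\frac1N\sum_i\sigma_i\,k(\cdot-z_i),\qquad B=\frac1N\sum_i\bar k(\cdot-z_i)+\frac1L\,\phi_P. \tag{4.3.1}$$

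In the pilot, the contribution of a center is small nearby because of Lemma 4.3.3(a). Farther away, it overlaps so many other contributions that the signs cancel. In the follow-up, part of its mass moves inward to where the centers do not overlap. The next two lemmas, proved in §A.5 and §A.6, make this precise.

**Lemma 4.3.4.** *For large $n$, the pair (4.3.1) satisfies $Q\le n^{-1-\tau}$ with probability at least $1-n^{-2}$.*

**Lemma 4.3.5.** *Assume (4.2.1) with $0<\theta<\infty$.*

*(a) If $t=\theta-4\eta$ satisfies the conditions of Lemma 4.3.3(c), then $ES\ge n^{-\beta\rho(t/\beta)/2-o(1)}$.*

*(b) If $\theta>t_\beta+5\eta$, then $\int(2h-1)(\phi_s*\Delta)\to1$ in probability, where*
$$h(x)=1\Big\{\max_{i:\,\sigma_i=1}\langle u_i,x\rangle>\sqrt{Pd}-L^{1/4}\Big\}. \tag{4.3.2}$$

**Proof of Theorem 4.3.1.** (i) The upper bound is Theorem 4.2.1. For $\theta=0$, the lower bound follows from Lemma 4.3.2.

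For $0<\theta<2/\pi$, take $\beta-1$ and $\eta$ so small that $t=\theta-4\eta>0$ and $\rho_1=\beta\rho(t/\beta)<1$. Since $S\le1$, the exceptional event in Lemma 4.3.4 contributes at most $n^{-2}$ to $ES$. So some realization has both $Q\le n^{-1-\tau}$ and $S\ge n^{-\rho_1/2-o(1)}$. It also has $|\kappa|\le n^{-1/2}=o(S)$. Lemma 4.3.1 gives $\mathcal R\ge n^{-\rho_1-o(1)}$. Now let $\beta\downarrow1$ and $\eta\downarrow0$.

(ii) By monotonicity in $a$, we may assume $\theta<\infty$. Choose $\beta$ and $\eta$ with $t_\beta+5\eta<\theta$. By Lemmas 4.3.4 and 4.3.5(b), there are realizations with $nQ\to0$ and $S\to1$. Lemma 4.3.1 gives $\mathcal R\ge1/4-o(1)$. □

## 4.4 The minimax rate in all dimensions

The last proof has the following consequence. There are universal constants $n_0$ and $C_0$ such that, whenever
$$n\ge n_0,\qquad d\ge C_0\log n,\qquad a\ge1+\sqrt{2\log n/d}, \tag{4.4.1}$$
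some pair on $\mathbb R^d$ has $nQ\le1/100$ and $S\ge0.9$. Indeed, $S$ is nondecreasing in $a$, so a sequence of counterexamples would contradict the construction with $\theta=1>2/\pi$.

**Theorem 4.4.1.** *Fix $a>1$, and let $n\to\infty$ with $d=d(n)$. Then $\mathcal R(n,d,a)=n^{-1/a+o(1)}$ if and only if $d=o(\log n)$.*

**Proof.** Sufficiency follows from Theorem 4.1.1 and Lemma 4.3.2.

Suppose that $d\ge c\log n$ along a subsequence, with $c>0$. For a small fixed $b>0$, the triple $(n',d-1,a)$ with $n'=\lfloor n^b\rfloor$ eventually satisfies (4.4.1). Take the product of the resulting pair with the pair of Lemma 4.3.2 for $M=n/n'$. The product has $\kappa=0$, $nQ\le1/100$ and $S\ge0.045\,(n/n')^{-1/(2a)}$. Lemma 4.3.1 gives $\mathcal R\ge n^{-(1-b)/a-o(1)}$ along the subsequence. □

For large $a$ we need one more construction, given in §A.7.

**Lemma 4.4.1.** *There is a universal $d_0$ such that $\mathcal R(n,d,a)\ge0.08$ whenever $d\ge d_0$, $a\ge1000$ and $n\le2^{ad/1000}$.*

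**Theorem 4.4.2.** *There are universal constants $c,C>0$ such that, for all $d\ge1$, $a>1$ and $0<\delta\le1/2000$,*
$$c\Big\{\frac{d(a-1)^2}a+a\log\frac1\delta\Big\}\le\log n^*(d,a,\delta)\le C\Big\{\frac{d(a-1)^2}a+a\log\frac1\delta\Big\}.$$

**Proof.** Write $M=d(a-1)^2/a$, and note that $M\le ad$.

*Lower bound.* Lemma 4.3.2 gives $\log n^*\ge a\log(1/\delta)$. It therefore suffices to show $\log n^*\ge cM$ when $M\ge C_1a$, for a large constant $C_1$. In this case $d\ge C_1$.

If $a\ge1000$, apply Lemma 4.4.1. If $a<1000$, take $n=\lfloor e^{c_1d(a-1)^2}\rfloor$ with $c_1=\min(1/2,10^{-6}/C_0)$. Then (4.4.1) holds when $C_1$ is large. Lemma 4.3.1 gives $\mathcal R\ge\frac14(0.8)(0.6)^2>\delta^2$, so $n^*>n$.

*Upper bound.* By Theorem 4.1.1, $n^*$ is finite. If no constant $C$ works, there is a sequence $(n,d,a,\delta)$ with
$$\mathcal R(n,d,a)>\delta^2\qquad\text{and}\qquad M+a\log(1/\delta)=o(L).$$
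Along a subsequence, either $a$ is bounded away from one or $a\to1$.

In the first case $ad=O(M)=o(L)$. Theorem 4.1.1 then gives $\mathcal R\le n^{-1/(2a)}\le\delta^2$ eventually.

In the second case, put $d'=\max(d,\lceil L/(a-1)\rceil)$. Then $d'/L\to\infty$ and $d'(a-1)^2=o(L)$. Monotonicity in $d$ and Theorem 4.2.1 with $\theta=0$ give $\mathcal R\le n^{-1+o(1)}\le\delta^2$ eventually.

Both cases contradict $\mathcal R>\delta^2$. □

# Chapter 5. Applications

## 5.1 Average power of admissible tests

Suppose that a proportion $p_1$ of the hypotheses is non-null and that the test has size $\alpha$. The average power $TPR$ then satisfies
$$PR=(1-p_1)\alpha+p_1\,TPR.$$
If $p_1$ is known, our upper bounds apply to $TPR$ after division by $p_1^2$. Beyond the horizon, neither knowledge of $p_1$ nor a restriction to admissible tests removes the obstruction.

**Theorem 5.1.1.** *Assume (4.2.1) with $2/\pi<\theta<\infty$. Fix $\alpha\in(0,1)$, and let $p_1\in(0,1]$ be arbitrary, possibly depending on $n$. For large $n$, there are an admissible test of $\mu=0$ against $\mu\ne0$, of size exactly $\alpha$, and two effect distributions with non-null proportion $p_1$, such that:*

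- *the total variation distance between the two laws of the whole pilot tends to $0$;*
- *the future average power tends to $1$ under one distribution and to $\alpha$ under the other.*

**Proof.** Carry out the proof of Theorem 4.3.1(ii) in dimension $d-1$. This gives the test (4.3.2) and atomless priors $G_\pm$. By Lemma 4.3.1, their pilot laws have vanishing total variation distance, while $PR(G_+)\to1$ and $PR(G_-)\to0$. The size of this test tends to zero, because rejection requires $|x|>\sqrt{Pd}-L^{1/4}$ and $P>36$.

Set the last coordinate of $\mu$ to zero under both priors. Enlarge the rejection region by the half-space $\{x_d>b\}$, with $b$ chosen to make the size exactly $\alpha$. The two positive rates now tend to $1$ and $\alpha$. The acceptance region is a closed convex polyhedron. A test of a simple hypothesis on a normal mean with closed convex acceptance region is admissible against the unrestricted alternative (Birnbaum, 1955; Stein, 1956).

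Finally, use the distributions $(1-p_1)\delta_0+p_1G_\pm$. Their pilots are obtained by replacing each observation with fresh $N(0,I_d)$ noise with probability $1-p_1$. This cannot increase total variation distance. □

## 5.2 Overlapping gene sets and image windows

The upper bounds do not need random effects or independent hypotheses. Let the $\mu_j$ be fixed, and take $n^{-1}\sum_jE\psi(\sqrt a\mu_j+Z_j)$ as the target. Let the $Z_j\sim N(0,I_d)$ be jointly Gaussian, and let $\varrho_{ij}$ be the operator norm of $\operatorname{Cov}(Z_i,Z_j)$.

The bias bound in (3.2.1) is unchanged. The correlation between any square integrable functions of $Z_i$ and $Z_j$ is at most $\varrho_{ij}$ (Kolmogorov and Rozanov, 1960). So (3.2.1) holds with $n$ replaced by any $n_e\le n^2/\sum_{i,j}\varrho_{ij}$. Theorems 4.1.1 and 4.2.1 therefore hold with $n_e$ in place of $n$ in their kernels, hypotheses and conclusions.

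For example, suppose that each decision uses a window of $d$ independent z-scores, and that each window meets at most $b$ windows, including itself. Then we may take $n_e=n/b$.

# Chapter 6. Conclusion and Future Work

Power prediction for general tests changes character when the number of z-scores per hypothesis passes $\log n$. Well below this size, the exponent for fixed $a$ is the same as for the scalar z-test. Well above it, the relative enlargement that can be predicted is $\frac2\pi\sqrt{2\log n/d}$ to first order. Inside this range, extrapolating from noisier versions of the pilot attains the optimal exponent.

## 6.1 The intermediate regime

When $d$ is of order $\log n$, Theorem 4.4.2 determines $\log n^*$ only up to constants. We have not found the exact constant as a function of $a$. The transition window at $\theta=2/\pi$ is also open.

## 6.2 Particular tests

Our lower bounds are worst-case statements. The tests in Theorem 5.1.1 scan exponentially many directions, and the effect vectors have length of order $\sqrt d$. A particular test may be much easier to predict. It would be useful to know which geometric features of an acceptance region determine its own horizon.

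# Appendix A. Proofs

## A.1 Proof of Theorem 4.1.1

Put $\lambda=|\xi|^2/2$. By Laplace inversion, the absolutely convergent integral
$$\frac1{2\pi i}\int_{\operatorname{Re}z=c}n^{z/2}e^{-z\lambda}\Big(\frac s{s+z}\Big)^{d/2+1}\frac{dz}z$$
equals $\Pr(\lambda+\Gamma_0\le L/2)$ for $c>0$. For $-s<c<0$ it equals this probability minus one.

For complex $v$ with $\operatorname{Re}v>0$, the function $e^{-v\lambda}$ is the Fourier transform of the complex Gaussian $\phi_v$, and $\|\phi_v\|=(|v|/\operatorname{Re}v)^{d/2}$. We can therefore represent the two terms in (3.2.1) as follows.

- $K_1*\phi_1-\phi_s$ is the integral above with $c=-(1-\eta)s$ and with $e^{-z\lambda}$ replaced by $\phi_{z+s}$.
- $K_1$ is the integral with $c=1-(1-\eta)s$ and with $e^{-z\lambda}$ replaced by $\phi_{z+s-1}$.

In both cases the complex variance has real part $\eta s$ and modulus at most $|z+s|$. So the norm of the integral is at most
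$$n^{c/2}\eta^{-d/2}\frac s{2\pi}\int\frac{|dz|}{|z+s|\,|z|}\le n^{c/2}\eta^{-d/2}\frac s{2\sqrt{(c+s)|c|}},$$
by the Cauchy–Schwarz inequality. In the second case $c\ge\eta$ and $c+s\ge1$. Thus
$$\|K_1*\phi_1-\phi_s\|^2\le\frac{n^{-(1-\eta)s}}{4(1-\eta)\eta^{d+1}},\qquad \frac{\|K_1\|^2}n\le\frac{n^{-(1-\eta)s}}{4\eta^{d+1}}.$$
Since $n^{\eta s}=e^{d+1}$, the first claim follows. The second follows from the identity $(d+1)\log(e/\eta)=(L/a)\,\eta\log(e/\eta)$. □

## A.2 Proofs of Lemmas 4.2.1 and 4.2.2

**Lemma 4.2.1.** The atom of $F_\beta$ at zero has mass $n^{-\beta/2}\le e^{\beta L\Lambda(p)}$. The absolutely continuous part of $e^{-Lpt}F_\beta(dt)$ has transform
$$u(y)=n^{-\beta/2}\big(e^{\beta LA(p+iy)}-1\big).$$
By (3.3.4) and the inequality $|e^z-1|\le|z|e^{(\operatorname{Re}z)_+}$,
$$|u(y)|+|u'(y)|\le\beta Le^{\beta L\Lambda(p)}\big(|A(p+iy)|+|A'(p+iy)|\big)\quad\text{a.e.}$$
The function $(1+t)\nu(t)$ is square integrable, so the last factor is bounded in $L^2(dy)$ uniformly in $p\ge0$. Now apply (3.3.2). For $F_{-1}$, repeat the argument with $p=0$, using $|e^{-LA(iy)}|\le1$. □

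**Lemma 4.2.2.** Put $D=d/2$, so that $L=D\varepsilon^2$. For $\operatorname{Re}\zeta<1/\varepsilon$,
$$\tilde\gamma(\zeta)=D^{D\varepsilon\zeta}\,\frac{\Gamma(D-D\varepsilon\zeta)}{\Gamma(D)}.$$
Hence
$$\ell'(0)=D\varepsilon\Big(\log D-\frac{\Gamma'(D)}{\Gamma(D)}\Big)\in[0,\varepsilon],\qquad \ell''(\zeta)=LD\sum_{j\ge0}(D+j-D\varepsilon\zeta)^{-2}.$$
Since $D\sum_j(D+j)^{-2}\to1$, we have $\ell''=L(1+o(1))$ uniformly on bounded sets. This proves (a). Chernoff's bound at $\zeta=\pm u$ then gives (b).

The same formula gives $|\ell''(iy)|\le2L$ for all real $y$, so $|\ell'(iy)|\le1+2L|y|$. The product formula for the gamma function, restricted to $j\le D$, gives
$$|\tilde\gamma(iy)|=\prod_{j\ge0}\Big(1+\frac{D^2\varepsilon^2y^2}{(D+j)^2}\Big)^{-1/2}\le\Big(1+\frac{\varepsilon^2y^2}4\Big)^{-D/2}.$$

The transform of $F_{-1}*\gamma$ is $u(y)=e^{-L\Lambda(iy)}\tilde\gamma(iy)$. For $|y|\le4$, part (a) and (3.3.3) give $|u(y)|\le n^{o(1)}$. For $|y|\ge4$, split the exponent $D/2$ in half and use Bernoulli's inequality:
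$$|u(y)|\le n^{1/2}(1+4\varepsilon^2)^{-D/4}(1+Ly^2/16)^{-1}.$$
The middle factor is $n^{-1+o(1)}$. So $|u(y)|\le n^{o(1)}/(1+y^2)$ on the whole line. Also
$$|u'(y)|\le|u(y)|\big(L|A'(iy)|+1+2L|y|\big).$$
Part (c) now follows from (3.3.2). □

## A.3 Proofs of Lemmas 4.3.1 and 4.3.2

**Lemma 4.3.1.** We have $|\kappa|\le1/10$. The chi-square divergence of $\phi_1*G_\pm$ from $\phi_1*B$ is $(Q-\kappa^2)/(1\pm\kappa)^2\le5Q/4$. For $n$ observations it is at most $e^{5nQ/4}-1\le2nQ$. Total variation distance is at most half the square root of this divergence, so the triangle inequality proves the first claim.

The second claim follows from $\|G_\pm-(B\pm\Delta)\|=|\kappa|$ and $\int\phi_s*\Delta=\kappa$.

For the third, take $h=1\{\phi_s*\Delta>0\}$ in Le Cam's inequality
$$\mathcal R\ge\tfrac14\big(PR(G_+)-PR(G_-)\big)^2(1-\mathrm{TV}), \tag{A.3.1}$$
where $\mathrm{TV}$ is the total variation distance between the two pilot laws. □

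**Lemma 4.3.2.** Take $B=N(0,b)$ and $\Delta(du)=\frac1{10}\sin(\xi u)B(du)$, with $\xi^2=\log(3M/2)$. Then $\kappa=0$, and
$$(\phi_v*\Delta)(x)=\frac1{10}\exp\Big\{-\frac{\xi^2vb}{2(v+b)}\Big\}\sin\Big(\frac{\xi bx}{v+b}\Big)\phi_{v+b}(x).$$
As $b\to\infty$,
$$Q\to\frac1{300M},\qquad S\to\frac{(3M/2)^{-s/2}}{5\pi}>\frac{M^{-s/2}}{20}.$$
Take $b$ large. The risk bound follows from Lemma 4.3.1 with $M=n$ and monotonicity in $d$. □

## A.4 Proof of Lemma 4.3.3

Constants in this proof may depend on $\beta$. Let $g$ be the convolution of $F_\beta$ with the gamma density of shape $2$ and rate $L$. It is continuous and integrable, it vanishes on $(-\infty,0]$, and
$$\tilde g(\zeta)=e^{\beta L\Lambda(\zeta)}(1+\zeta)^{-2}.$$
We deconvolve $g$ by $\gamma$ on a band of frequencies.

Choose $0<y_0<y_1<1$ with $\beta y_0^2>1$, and put $J=\lceil L\rceil$. Let $\omega:\mathbb R\to[0,1]$ be even, equal to $1$ on $[-y_0,y_0]$, and zero outside $[-y_1,y_1]$, with
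$$|\omega^{(j)}|\le(CJ)^j\qquad(0\le j\le J).$$
Such a function is obtained by convolving an indicator with $J+1$ uniform densities of width of order $1/J$ (see Hörmander, 1983, Chapter 1). Define the real function
$$m_0(t)=\frac L{2\pi}\int e^{iLty}\,\omega(y)\,\frac{\tilde g(iy)}{\tilde\gamma(iy)}\,dy.$$

*Tails.* By (3.3.5) and Lemma 4.2.2(a), the ratio $\tilde g/\tilde\gamma$ extends analytically to the unit disc and is bounded by $e^{CL}$ on $|\zeta|\le(1+y_1)/2$. Cauchy's estimates and Leibniz's rule bound the $J$th derivative of $\omega(y)\tilde g(iy)/\tilde\gamma(iy)$ by $(C_1L)^J$, for some $C_1\ge1$. Integrating by parts $J$ times gives
$$|m_0(t)|\le L(C_1/|t|)^J.$$
Put $H=3+e^3C_1$. For large $n$, both the supremum and the integral of $|m_0|$ over $|t|>H-3$ are at most $n^{-2}$.

*Proof of (b).* Put $q(x)=L^{-1/2}m_0(t_\beta+x/\sqrt L)$. Its Fourier transform is $\widehat q(\xi)=\omega(y)e^{\Psi(iy)}$, where $y=\xi/\sqrt L$ and
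$$\Psi(\zeta)=\beta L\big(\Lambda(\zeta)+2\zeta/\pi\big)-\ell(\zeta)-2\log(1+\zeta).$$
By (3.3.3), (3.3.5) and Lemma 4.2.2(a), uniformly for $|y|\le y_1$,
$$\operatorname{Re}\Psi(iy)\le-\tfrac12(\beta-1-o(1))Ly^2+o(1),\qquad |\Psi'(iy)|\le C(1+L|y|).$$
Also $|\omega'(y)|\le CL|y|$, because $\omega'$ vanishes on $[-y_0,y_0]$. Therefore
$$|\widehat q(\xi)|+|\widehat q\,'(\xi)|\le C(1+|\xi|)e^{-(\beta-1)\xi^2/4}.$$
For each fixed $\xi$, the same expansions give $\widehat q(\xi)\to e^{-(\beta-1)\xi^2/2}$. Thus $q$ converges in $L^2$ to the $N(0,\beta-1)$ density, and $\int x^2q^2$ stays bounded. By the Cauchy–Schwarz inequality, the convergence also holds in $L^1$.

It follows that $b_n=\|m_01_{[3-H,H-3]}\|\to1$, and that $m=m_01_{[3-H,H-3]}/b_n$ satisfies (b).

*Proof of (a).* The transform of $m_0*\gamma$ is $\omega(y)\tilde g(iy)$. For $|y|\ge y_0$, (3.3.3) gives $|\tilde g(iy)|\le n^{-\beta y_0^2/2}/(1+y^2)$. By Fourier inversion and the tail bound,
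$$\sup_t|b_n(m*\gamma)(t)-g(t)|\le Ln^{-\beta y_0^2/2}+n^{-2}\le n^{-1/2-2\tau} \tag{A.4.1}$$
for some $\tau\in(0,1/4)$ and all large $n$. Since $g=0$ on $(-\infty,0]$, this proves (a).

*Proof of (c).* We use exponential tilting. Fix $t'\in(0,t)$ and $0<b<\min(t',t-t')$. Let $p>0$ solve $-\beta\Lambda'(p)=t'$. Lemma 4.2.1 implies
$$\int e^{-Lp'x}|g(x)|\,dx\le CLe^{\beta L\Lambda(p')}\qquad(p'\ge0).$$
Apply this with $p'=p-u$ on $x>t'+b$, and with $p'=p+u$ on $x<t'-b$, where $u>0$ is small and fixed. We get
$$\int_{|x-t'|>b}e^{-Lpx}|g(x)|\,dx\le CL\exp\big\{L\big(\beta\Lambda(p)-ub+O(u^2)\big)\big\}=o\big(\tilde g(p)\big).$$
So the integral over $|x-t'|\le b$ is at least $\tilde g(p)/2$ for large $n$. Hence
$$\int_0^t|g|\ge\tfrac12e^{Lp(t'-b)}\tilde g(p)=\frac{n^{-\beta\rho(t'/\beta)/2-pb}}{2(1+p)^2}.$$
Letting $b\downarrow0$ and then $t'\uparrow t$ gives $\int_0^t|g|\ge n^{-\beta\rho(t/\beta)/2-o(1)}$. Since $\beta\rho(t/\beta)<1$, the error in (A.4.1) is negligible. □

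## A.5 Proof of Lemma 4.3.4

Put $f=\phi_1*k$ and $\bar f=\phi_1*\bar k$, so that $|f|\le\bar f$ and $\|f\|\le1$. Define
$$\Omega_i=\big\{w:\ |w|>r_0,\ \ |z_i+w|^2\le(1+P)d(1+\eta\varepsilon)\big\}.$$
Split each summand of $\phi_1*\Delta$ according to whether $x-z_i\in\Omega_i$. This gives $Q\le2Q_1+2Q_2$, where
$$Q_1=\frac1N\sum_i\int_{\Omega_i^c}\frac{f^2}{\bar f},\qquad Q_2=L\int\frac{\big\{N^{-1}\sum_i\sigma_i(f1_{\Omega_i})(x-z_i)\big\}^2}{\phi_{1+P}(x)}\,dx.$$
For $Q_1$ we used the first part of $B$ and the inequality $(\sum a_i)^2/\sum b_i\le\sum a_i^2/b_i$. For $Q_2$ we used the second part of $B$.

*The term $Q_1$.* By (3.3.1),
$$\int_{|w|\le r_0}\frac{f^2}{\bar f}=\Big(1-\frac2L\Big)^2\int_{-\infty}^0\frac{(m*\gamma)^2}{\bar m*\gamma}.$$
On $[1-H,0]$ we have $\bar m*\gamma\ge\Pr(|V|\le1)/(2HL)\ge1/(4HL)$. By Lemma 4.3.3(a), this interval contributes at most $4H^2Ln^{-1-2\tau}$. The rest contributes at most
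$$\int_{-\infty}^{1-H}|m|*\gamma\le\Pr(V\le-2)\le n^{-2+o(1)}.$$

Next, $\bar f$ is a mixture, of mass less than one, of densities $\phi_v$ with $v\le v_H=1+o(1)$. Outside a set of $\bar f$-mass at most $n^{-2+o(1)}$, we have
$$|w|^2\le r_{H+2}^2\le d+(2H+3)\varepsilon d,\qquad 2\langle z_i,w\rangle\le4\sqrt{PdL}\le3\sqrt P\,\varepsilon d.$$
By the choice of $P$, these imply the second condition defining $\Omega_i$. On the exceptional set we use $f^2/\bar f\le\bar f$. Thus $Q_1\le n^{-1-2\tau+o(1)}$ for every realization.

*The term $Q_2$.* For $w\in\Omega_i$,
$$|f(w)|\le\sup_{v>0}\phi_v(w)=\Big(\frac{2\pi e|w|^2}d\Big)^{-d/2}\le(2\pi e)^{-d/2}e^{-H\varepsilon d/2},$$
and
$$\phi_{1+P}(z_i+w)\ge\big(2\pi e(1+P)\big)^{-d/2}e^{-\eta\varepsilon d/2}.$$
Hence $|f(w)|/\phi_{1+P}(z_i+w)\le Ne^{-\eta\varepsilon d/2}$. Averaging over the signs removes the cross terms, so
$$EQ_2\le Le^{-\eta\varepsilon d/2}.$$
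This is smaller than any power of $1/n$, because $\varepsilon d/L\to\infty$. Markov's inequality completes the proof. □

## A.6 Proof of Lemma 4.3.5

Put $f_s=\phi_s*k$ and $r=r_{-3\eta}$. Define the angle $\vartheta$ by $\tan\vartheta=r/\sqrt{Pd}$. Since $v_{-3\eta}\ge1$, we have $\sin^2\vartheta\le v_{-3\eta}/(1+P)$.

Let $\mathcal C_i$ be the cone of points at angle at most $\vartheta$ from $u_i$. A spherical cap of angular radius $\vartheta\le\pi/2$ has normalized area at most $\sin^{d-1}\vartheta$. So, for fixed $x\ne0$,
$$\Pr\big(x\in\mathcal C_j\text{ for some }j\ne i\ \big|\ u_i\big)\le N\sin^{d-1}\vartheta\le2\sqrt{1+P}\,e^{-\eta\varepsilon d/2}\to0. \tag{A.6.1}$$

(a) Jensen's inequality for the signs gives
$$E_\sigma|(\phi_s*\Delta)(x)|\ge N^{-1}|f_s(x-z_i)|\qquad\text{for each }i.$$
Integrate this over the disjoint sets $\mathcal C_i\setminus\bigcup_{j\ne i}\mathcal C_j$ and sum over $i$. If $|w|\le r$ and $\langle w,u_i\rangle\ge0$, then $z_i+w\in\mathcal C_i$. Since $f_s$ is radial, (A.6.1) gives
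$$ES\ge\big(\tfrac12-o(1)\big)\int_{|w|\le r}|f_s|. \tag{A.6.2}$$

Now $f=\phi_{1-s}*f_s$. With $Z\sim N(0,I_d)$, it follows that
$$\int_{|w|\le r_t}|f|\le\int_{|w|\le r}|f_s|+\sup_{|w|\ge r}\Pr\big(|w+\sqrt{1-s}\,Z|\le r_t\big).$$
The supremum is attained at $|w|=r$. There the squared norm is distributed as
$$r^2+2r\sqrt{1-s}\,Z_1+(1-s)|Z|^2,$$
where $Z_1$ is the first coordinate of $Z$. Since $1-s=(\theta+o(1))\varepsilon$ and $t=\theta-4\eta$, its mean is $r_t^2+(\eta+o(1))\varepsilon d$. So it can be at most $r_t^2$ only if $Z_1\le-c\sqrt{\varepsilon d}$ or $|Z|^2\le(1-c)d$, for a fixed $c>0$. Both events have probability smaller than any power of $1/n$.

By (3.3.1), $\int_{|w|\le r_t}|f|\ge(1-2/L)\int_0^t|m*\gamma|$. Lemma 4.3.3(c) and (A.6.2) now prove (a).

(b) The component of $f_s$ indexed by $t$ has variance
$$v_t-1+s=1+\varepsilon(t+H-\theta+o(1)).$$
Recall that $\|m\|=1$ and $t_\beta-\theta<-5\eta$. By Lemma 4.3.3(b), $f_s$ is within $o(1)$ in $L^1$ of a probability mixture of densities $\phi_v$ with $v\le v_{-5\eta}$.

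Draw $w$ from this mixture, independently of the directions and signs. With probability tending to one,
$$|w|\le r_{-4\eta},\qquad |\langle u_i,w\rangle|<L^{1/4}.$$
Put $x=z_i+w$ and $b=\sqrt{Pd}-L^{1/4}$. On this event $\langle u_i,x\rangle>b$. Since $\sqrt d\,L^{1/4}=o(\varepsilon d)$, we also have, for large $n$,
$$\frac{|x|^2-b^2}{b^2}\le\frac{r_{-4\eta}^2+o(\varepsilon d)}{Pd\,(1-o(\varepsilon))}\le\tan^2\vartheta.$$
Thus $\langle u_j,x\rangle>b$ implies $x\in\mathcal C_j$. By (A.6.1), with probability tending to one, $i$ is the only index that exceeds the threshold. In that case $2h(x)-1=\sigma_i$.

Averaging over $i$ gives $E\int(2h-1)(\phi_s*\Delta)\to1$. The integral is at most one, so it converges to one in probability. □

## A.7 Proof of Lemma 4.4.1

Put $b=6/\sqrt a$ and $J=\lfloor a/36\rfloor$. On the line, define
$$B_1=\Big(\frac{\delta_0+\delta_b}2\Big)^{*J},\qquad \Delta_1=\Big(\frac{\delta_0-\delta_b}2\Big)^{*J}.$$
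The measures $B_1+\Delta_1$ and $B_1-\Delta_1$ are probability distributions on the even and on the odd multiples of $b$. Writing $\phi_1=\phi_{1/J}^{*J}$ gives
$$\|\phi_1*\Delta_1\|\le\big(b\sqrt{J/(2\pi)}\big)^J\le2^{-J}.$$
At noise variance $s$, rounding to the nearest multiple of $b$ recovers the parity with error probability at most $\Pr(|N(0,1)|>3)<0.003$.

The binary entropy of $1/10$ is less than $0.47$. By the Gilbert–Varshamov bound (MacWilliams and Sloane, 1977), for large $d$ there is a binary linear code $\mathcal D$ of length $d$, dimension at least $d/2$ and minimum weight at least $d/10$. Its dual $\mathcal D^\perp$ has at most $2^{d/2}$ words. Let
$$G_-=B_1^{\otimes d},\qquad G_+=\frac1{|\mathcal D^\perp|}\sum_{x\in\mathcal D^\perp}\ \bigotimes_{l=1}^d\big(B_1+(-1)^{x_l}\Delta_1\big).$$
Expanding the product, $G_+-G_-$ is a sum over the nonzero words of $\mathcal D$. Each term has a factor $\Delta_1$ at the nonzero coordinates of the word and a factor $B_1$ elsewhere. Hence, for $a\ge1000$,
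$$\|\phi_1*(G_+-G_-)\|\le2^{d-Jd/10}\le2^{-ad/1000}.$$
For $n\le2^{ad/1000}$, the two pilot laws are therefore within total variation distance $1/2$.

Let the test reject when the rounded parity word is within Hamming distance $d/20$ of $\mathcal D^\perp$. By Markov's inequality, more than $d/20$ rounding errors occur with probability at most $0.06$. So $PR(G_+)\ge0.94$.

Under $G_-$ the true parity word is uniform. It lies within distance $d/10$ of $\mathcal D^\perp$ with probability at most $2^{-0.03d}$. So $PR(G_-)\le0.14$ for large $d$. Inequality (A.3.1) gives $\mathcal R\ge\frac14(0.8)^2\cdot\frac12=0.08$. □
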